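# Rate Control with One Parameter per Link: A Dichotomy between Convergence and Universal Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In many rate control schemes each link keeps one number, which it adjusts according to its spare capacity, and each source computes its rate from the numbers on its route. Taking their minimum gives max-min fairness, and adding them as prices gives utility maximisation. We determine which other schemes converge on every network.

We consider continuous monotone source rules that ignore idle links and fall to their minimum cell rate (MCR) when a link parameter is zero. One of the rules must respond strictly to a single link. If all sources combine the link parameters by one continuous triangular norm, then the stochastic approximation algorithm of Abraham and Kumar converges almost surely on every network. In every other case the same algorithm can be made to iterate any Boolean circuit on a network of linear size, from an open set of initial states and with high probability when the steps are small. The rates can then oscillate for ever, and predicting them is PSPACE-hard. For finite protocols on networks of bounded degree, the same boundary separates polynomial time from PPAD-hardness of approximate equilibrium. Mixing switches that use two standard definitions of fairness with MCRs falls on the bad side.

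## I. Introduction

Abraham and Kumar [1] showed that max-min fair rates with MCRs are determined by a root of a vector equation with one unknown per link. They also showed that the links can find this root from noisy measurements of their spare capacity. They noted that several definitions of fairness with MCRs were in circulation, and that switch algorithms would be left to the vendors. This raises a basic question. How much freedom is there in the rule that turns link parameters into rates, if the algorithm is to work on every network?

Two families of rules are known to work. For the minimum rule, convergence was proved in [1] when the root is unique, and the analysis was continued in [2]. Voice and Raina [15] proved global convergence for the related protocol RCP without delays. For the sum of link prices, convergence follows from convex duality, as shown by Kelly, Maulloo and Tan [8] and by Low and Lapsley [11].

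Outside these families, the closest work is that of Tang, Wang, Low and Chiang [14]. They let different sources perceive link prices differently. They give examples with several equilibria, and prove uniqueness on a given network when the perceptions are sufficiently similar. Andrews and Slivkins [3] construct oscillations for a particular TCP-like control. Characterisations that hold over all networks exist for other models, such as atomic splittable congestion games [7]. Hardness of convergence and the simulation of logic circuits are known for the routing protocol BGP [6], [4]. These negative results concern particular protocols, whose form is known when the counterexample is designed.

In this paper we treat all protocols that satisfy four mild conditions. We call a protocol *tame* if its sources combine link parameters by a common triangular norm. Such a protocol adds prices inside certain bands of parameter values and takes the minimum across bands. We prove that tame protocols always converge. Our main result is that *every* other protocol contains an amplifier, and hence logic gates, a clock and memory. No smoothness is assumed, and the departure from tameness may be arbitrarily small.

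Sections II and III give the model, Section IV the theorems, and Section V examples. The proofs are in the appendices.

## II. Protocols with One Parameter per Link

### A. The Model and Notation

Each link has a *type* τ, which may be thought of as its vendor, and a control parameter x ∈ [0,1]. The pair (τ,x) is its *mark*. A *rule* Φ assigns a nonnegative rate to every finite sequence of marks. Its value on the empty sequence is its *peak rate*.

*Definition II.1:* A **protocol** is a set of types and a set of rules with the following properties.

- **(P1)** For fixed types, every rule is continuous and nondecreasing in the parameters.
- **(P2)** Deleting a mark with parameter 1 does not change the rate.
- **(P3)** If some parameter is 0, then Φ gives a constant rate $\mu_\Phi$, its MCR.
- **(P4)** There is a *reference rule* $\Phi_0$, with MCR 0 and peak rate 1, such that $\rho_\tau(x)=\Phi_0((\tau,x))$ is strictly increasing for every τ.

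Thus each $\rho_\tau$ is a homeomorphism of [0,1].

A *network* has a finite set $\mathcal L$ of typed links with capacities $C_l$, and a finite set $\mathcal S$ of sessions. Session s has a rule, with MCR $\mu_s$, and a route $\mathcal L_s$, which may be any nonempty sequence of distinct links. Let $\mathcal S_l$ be the set of sessions through l, and let $n_l=|\mathcal S_l|\ge1$. As in [1], we impose the admission condition $\sum_{s\in\mathcal S_l}\mu_s<C_l$.

For a parameter vector η, let $r_s(\eta)$ be the rate of s and let $f_l(\eta)=\sum_{s\in\mathcal S_l}r_s(\eta)$. We write $[x]_a^b=\min(b,\max(a,x))$.

### B. Triangular Norms: A Brief Review

A *continuous t-norm* is a continuous, nondecreasing, commutative and associative operation ∗ on [0,1] with identity 1. We use two published facts.

*Structure* (Mostert and Shields [12]; see [9] for this form). The set of idempotents, that is, of points with e ∗ e = e, is closed and contains 0 and 1. If x ≤ e ≤ y for an idempotent e, then x ∗ y = x. Call a component (a,b) of the complement of this set a *band*. Every band has a continuous strictly decreasing generator $g:[a,b]\to[0,\infty]$, with g(b) = 0, such that

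$$x*y=g^{-1}\big(\min(g(x)+g(y),\,g(a))\big),\qquad x,y\in[a,b].$$

*Approximation* [13]. Every continuous t-norm is a uniform limit of *strict* ones, which have the single band (0,1) and g(0) = ∞.

*Definition II.2:* A protocol is **tame** if there are a continuous t-norm ∗ and continuous nondecreasing functions $\psi_\Phi$ such that every rule satisfies

$$\Phi\big((\tau_1,x_1),\dots,(\tau_j,x_j)\big)=\psi_\Phi\big(\rho_{\tau_1}(x_1)*\cdots*\rho_{\tau_j}(x_j)\big).\tag{1}$$

Otherwise it is **wild**.

The protocol of [1], with all truncation levels set to 1, has ∗ = min and ψ(x) = max(μ,x). A single band gives additive prices g(ρ(x)).

## III. Equilibrium as the Root of an Equation

A *root* is a vector η such that, for every link,

$$f_l(\eta)\le C_l,\quad\text{with equality unless }\eta_l=1.\tag{2}$$

Roots exist by Brouwer's theorem, applied to $\eta\mapsto[\eta+C-f(\eta)]_0^1$. A fixed point has no zero coordinate, by (P3) and admission.

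An *ε-root* satisfies $f_l\le C_l+\varepsilon$ for all l, and $f_l\ge C_l-\varepsilon$ whenever $\eta_l<1$.

## IV. Stochastic Approximation and the Dichotomy

*Algorithm IV.1:* Given gains $\kappa_l>0$ and an initial state η(0), every link iterates

$$\eta_l(k+1)=\Big[\eta_l(k)+\alpha(k)\,\kappa_l\big(C_l+\omega_l(k)-\hat f_l(k)\big)\Big]_0^1 .\tag{3}$$

We make three standing assumptions.

- The steps α(k) are deterministic and positive, with $\sum\alpha(k)=\infty$ and $\sum\alpha(k)^2<\infty$.
- Each $\omega_l(k)$ is a martingale difference sequence with bounded second moments.
- The load $\hat f_l(k)$ is $f_l$ with every rate computed from parameter values at most $d_0$ iterations old, for a fixed $d_0$. We put η(k) = η(0) for k < 0.

The algorithm of [1] has $\kappa_l=1/n_l$ and $d_0=0$. The associated differential equation is

$$\dot\eta_l=\kappa_l\big(C_l-f_l(\eta)\big),\tag{4}$$

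with $\dot\eta_l=0$ when $\eta_l\in\{0,1\}$ and the right side points outwards. We call the right side the *drift*. Solutions are Lipschitz paths that satisfy (4) almost everywhere. They need not be unique.

**Theorem IV.1:** *Let the protocol be tame. On every network, all roots give the same rate vector $r^*$. For all positive gains and every initial state, $r(\eta(k))\to r^*$ almost surely.*

Given thresholds $r^-<r^+$, say that a session *displays* 1 if its rate is at most $r^-$, and 0 if its rate is at least $r^+$.

**Theorem IV.2:** *Fix a wild protocol. There are thresholds $r^-<r^+$ with the following property. From any Boolean circuit $\Gamma:\{0,1\}^\nu\to\{0,1\}^\nu$ one can construct, in polynomial time, a network with $O(|\Gamma|)$ links and sessions, ν marked sessions, and a state $\eta^0$.*

*Run (3) with $\kappa_l=1/n_l$ from any state in a neighbourhood of $\eta^0$. Fix the bounds on noise and delay, and fix π < 1. If $\sum\alpha(k)^2$ is small enough, then with probability at least π there are iterations $k_0<k_1<\cdots$ such that, for every i,*

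1. *the marked sessions display $\Gamma^i(0)$ at iteration $k_i$;*
2. *each bit common to $\Gamma^i(0)$ and $\Gamma^{i+1}(0)$ is displayed at all iterations from $k_i$ to $k_{i+1}$.*

Taking Γ to be the negation of one bit answers the opening question.

**Corollary IV.1:** *The rates of Algorithm IV.1 with gains $1/n_l$ converge almost surely, for all networks, initial states and admissible steps, if and only if the protocol is tame. The condition is necessary even without noise and delay, and even if the limit may depend on the initial state.*

We may also take for Γ the transition function of a polynomial space Turing machine with its input built in. So for every wild protocol it is PSPACE-hard to decide whether, without noise and with sufficiently small steps, a given session eventually stays below $r^-$ or above $r^+$.

The next theorem does not depend on how the links update their parameters. A network has *degree d* if every route has at most d links and every $n_l\le d$.

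**Theorem IV.3:** *Fix a protocol with finitely many types and rules, and consider networks with rational capacities.*

1. *If the protocol is tame, then for every fixed ε > 0 and d, an ε-root of a network of degree d can be found in polynomial time.*
2. *If it is wild, there are ε > 0 and d for which this problem is PPAD-hard.*

The idea behind the negative results is as follows. A wild protocol has two kinds of session that rank two states of a pair of links in opposite orders. Send N sessions of each kind through both links. These heavy sessions push the two links equally, so they cancel out of a weighted difference of the two parameters. A single extra session on one link therefore steers that difference, however large N is. As the difference moves, a load of order N passes from one kind of session to the other. A third link, used by only one kind, reads this change.

## V. Examples

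### A. Mixing Definitions of Fairness with MCRs

Suppose a switch of type 1 offers a session the rate max(μ,x), as in [1]. A switch of type 2 offers min(μ+x,1), which is the "MCR plus share" rule mentioned there. A source sends at the smallest offer on its route. Sessions with μ = 0 supply the reference rule.

Either type alone is tame. With both types we have $\rho_1(x)=\rho_2(x)=x$, so (1) would force max(μ,x) = min(μ+x,1) for all x. This fails for 0 < μ < 1. The mixed protocol is therefore wild as soon as one such MCR is allowed.

If the switches only report the minimum parameter, and each *source* applies whichever formula it prefers, then (1) holds. The two definitions can be mixed safely at the sources, but not at the switches.

### B. Other Protocols

Sources that take the minimum of the parameters, together with sources that take their product, form a wild protocol. So do the two rules $\prod x_l$ and $\prod x_l^{\theta_l}$, where the exponent $\theta_l>0$ depends on the type of l and is not constant. Hence no bound on the dissimilarity of perceived prices, of the kind used in [14], gives convergence on all networks.

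For a tame example outside the two classical families, fix a ∈ (0,1). Put $x*y=a+(x-a)(y-a)/(1-a)$ on $[a,1]^2$, and x ∗ y = min(x,y) elsewhere. This protocol uses the max-min rule below the level a and additive prices above it.

## VI. Conclusion

Under (P1)–(P4), the max-min rule, additive prices and their combinations by bands are the only rules for which Algorithm IV.1 always converges. Every other protocol can carry out arbitrary computations.

The bad networks are specially designed, and their constants depend on the protocol. We make no claim about typical topologies. We also have not shown that one network oscillates for every choice of gains. Links that keep several numbers, and sessions that use several routes, remain to be classified.

## Appendix A: Proof of Theorem IV.1

Place η(k) at time $\sum_{i<k}\alpha(i)$ and interpolate linearly. The first lemma is the usual ODE method [10], and holds for every protocol.

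**Lemma A.1:** *Fix a network, its gains and $d_0$. For all T, ε > 0 there is β > 0 with the following property. Suppose that $\alpha(k)\le\beta$ and $|\sum_{i=k}^{k'}\alpha(i)\omega_l(i)|\le\beta$ for all l and all $k'\ge k\ge\max(0,k_0-d_0)$. Then on every time window of length T after iteration $k_0$, the interpolated path is within ε of a solution of (4).*

*Proof:* Otherwise take counterexamples with β → 0. The increase of a coordinate over an interval is at most the sum of its untruncated increments since its last visit to 0 in that interval, or since the start if there is none. A similar bound holds for decreases. So the change over a time t is O(t+β), and a subsequence converges uniformly to a Lipschitz path. The delayed values have the same limit.

On a closed interval where a limiting coordinate is below 1, there is eventually no truncation at 1, so its increment is at least the integral of its drift. Where it is above 0, the reverse inequality holds. Its derivative vanishes almost everywhere on the set where it equals 0 or 1. Hence the limit solves (4), a contradiction. □

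The same argument shows that locally uniform limits of solutions are solutions. Call a solution *entire* if it is defined for all real t. Roots are constant entire solutions.

**Lemma A.2:** *Let the protocol be tame, let η(t) be an entire solution, and let $\eta^*$ be a root with rates $r^*$ and loads $f^*$. Then $r(\eta(t))=r^*$ for all t.*

*Proof:* We allow equality in the admission condition and, as in [1] and [15], remove sessions inductively. It suffices to find one session with $r_s(t)\equiv r_s^*$. We can then delete it, subtract $r_s^*$ from the capacities on its route, and discard unused links.

Let $v_l=\rho_l(\eta_l)$, where $\rho_l$ belongs to the type of l, and let $\bar f_l(x)=\sum_{s\in\mathcal S_l}\psi_s(x)$. Let a be the largest idempotent with $\bar f_l(a)\le C_l$ for all l. The next two paragraphs apply to every entire solution.

Since $f_l\le\bar f_l(v_l)$, the function $\min(v_l,a)=v_l*a$ is nondecreasing in time. We claim that

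$$r_s(t)\ge\psi_s(a)\quad\text{for all } s,t.\tag{5}$$

Suppose that $r_s(t_0)<\psi_s(a)$. Then $v_l(t_0)<a$ for some $l\in\mathcal L_s$. For all $t\le t_0$ we have $v_l(t)<a$ and $r_s(t)\le r_s(t_0)$. So the drift of l is at least $\kappa_l(\psi_s(a)-r_s(t_0))>0$ on a half-line, which is impossible. This proves (5). If a = 1, the lemma follows, so let a < 1.

Call l *tight* if $\bar f_l(a)=C_l$. By (5), $v_l$ is nonincreasing on tight links. Choose a″ > a such that $\bar f_l(a'')<C_l$ on all other links. Their drift is bounded below by a positive constant while $v_l<a''$, so they always have $v_l\ge a''$.

Call a session *critical* if it uses a tight link and $\psi_s(x)>\psi_s(a)$ for all x > a.

*Case 1: there is a critical session s, and a is not the left end of a band with g(a) < ∞.* Then any ∗-product of numbers above a is above a. Suppose that $r_s(t_0)>\psi_s(a)$. For $t\le t_0$, every link of s has $v_l(t)\ge\min(v_l(t_0),a'')>a$. So $r_s(t)-\psi_s(a)$ is bounded away from zero. By (5), a tight link of s then has a positive parameter and uniformly negative drift on a half-line, which is impossible. Thus $r_s\equiv\psi_s(a)$, both along η(t) and at $\eta^*$.

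*Case 2: Case 1 does not hold.* If there is a critical session, then a is the left end of a band (a,b) with g(a) < ∞, and we put a′ = a. If there is none, choose a′ ∈ (a,a″] so that $\psi_s(a')=\psi_s(a)$ for all sessions on tight links. Then $\bar f_l(a')\le C_l$ for all l. By maximality, a is again the left end of a band (a,b), with b > a′.

Define the finite quantities

$$p_l=g([v_l]_{a'}^b),\qquad q_s=\sum_{l\in\mathcal L_s}p_l,\qquad D_s(q)=\psi_s\big(g^{-1}(\min(q,g(a)))\big).$$

At every point of every entire solution,

$$r_s=D_s(q_s)\ \text{ if }q_s>0,\qquad r_s\ge D_s(0)\ \text{ if }q_s=0.\tag{6}$$

If all links of s have $v_l\ge a'$, this is the structure theorem. Otherwise s uses a tight link with $v_l<a'$. Then $r_s$ and $D_s(q_s)$ both lie between the equal numbers $\psi_s(a)$ and $\psi_s(a')$.

By (6), any two such points satisfy

$$(q'_s-q_s)(r_s-r'_s)\ge0,\tag{7}$$

with equality only if $r_s=r'_s$ or $q_s=q'_s=0$.

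For a reference point η′, put

$$V_{\eta'}(\eta)=\sum_l\kappa_l^{-1}\int_{\eta'_l}^{\eta_l}\big(p'_l-p_l(x)\big)\,dx .$$

This is nonnegative, and vanishes only if p = p′. Truncation can only decrease its derivative along η(t), so

$$\dot V_{\eta'}\le\sum_l(p'_l-p_l)(C_l-f_l^*)-\sum_s(q'_s-q_s)(r_s-r_s^*).\tag{8}$$

First take $\eta'=\eta^*$. By (2), $p^*_l(C_l-f^*_l)=0$. So the right side of (8) is −U, where

$$U=\sum_lp_l(C_l-f^*_l)+\sum_s(q_s^*-q_s)(r_s-r_s^*)$$

is a sum of nonnegative terms. Since V is bounded, there are times $t_i\to-\infty$ along which U → 0 and $\eta(t_i)$ converges.

Now let η′ be this limit. It lies on an entire solution, obtained as a limit of time shifts, and U(η′) = 0. Hence $p'_l(C_l-f_l^*)=0$ for all l, and every session has $r'_s=r_s^*$ or $q'_s=q_s^*=0$. In either case (7) gives $(q'_s-q_s)(r_s-r_s^*)\ge0$ along η(t). By (8), $V_{\eta'}$ is nonincreasing. It tends to 0 along the $t_i$, so it vanishes identically, and p(t) ≡ p′.

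If p′ = 0, then all $v_l\ge b$ at all times. By maximality of a, some link then has $f_l\ge\bar f_l(b)>C_l$ for ever, which is impossible. So some session has $q'_s>0$. For that session, (6) gives $r_s(t)\equiv r'_s=r_s^*$. □

*Proof of Theorem IV.1:* Lemma A.2 shows that all roots have the same rates. The series $\sum\alpha(k)\omega_l(k)$ converge almost surely. By Lemma A.1 and a diagonal argument, every limit point of η(k) then lies on an entire solution. Its rates are $r^*$ by Lemma A.2. □

## Appendix B: Logic Gates in a Wild Protocol

A *section* is a function H(x,y) obtained by applying a rule to a sequence that contains marks (σ,x) and (τ,y), in either order, with all other marks fixed.

**Lemma B.1:** *A wild protocol has sections H and G, with the same types σ and τ, and numbers $x_0,y_0,y_1\in(0,1)$ with $y_0<y_1$, such that the following hold. The section G is the reference rule on two links. The fixed parameters of H lie in (0,1). For every $y\in(y_0,y_1]$ there is $\xi(y)<x_0$ with*

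$$H(\xi(y),y)<H(x_0,y_0),\qquad G(\xi(y),y)>G(x_0,y_0).\tag{9}$$

*Proof:* Let $G(x,y)=\Phi_0((\sigma,x),(\tau,y))$. Suppose first that, for all σ, τ and all sections H, G(a) < G(b) implies H(a) ≤ H(b). We show that the protocol is then tame. For this step, change coordinates so that every $\rho_\tau$ is the identity.

Let t = G(x,y). Since G(s,1) = s, we get H(s,1) ≤ H(x,y) for s < t, and H(s,1) ≥ H(x,y) for s > t. By continuity, H(x,y) = H(t,1). At t = 0 the missing inequality follows from (P3), and at t = 1 from monotonicity. Likewise H(x,y) = H(1,t).

Taking y = 1 and using (P2) shows that the type of a mark is irrelevant. So G is one operation ∗, and two adjacent marks x, y, in either order, may be replaced by the single mark x ∗ y in any rule. Applied to $\Phi_0$, this shows that ∗ is commutative and associative. Applied repeatedly to Φ, it gives (1).

A wild protocol therefore has points a, b with H(a) > H(b) and G(a) < G(b). By continuity, all parameters involved may be taken in (0,1). The points are incomparable. Exchanging the variables if necessary, assume $a_1>b_1$ and $a_2<b_2$.

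Let $(x_0,y_0)$ be a highest point of the rectangle $[b_1,a_1]\times[a_2,b_2]$ at which H ≥ H(a) and G ≤ G(a). On the top edge G ≥ G(b), so $y_0<y_1:=b_2$. For $y\in(y_0,y_1]$, the closed subsets

$$\{x:H(x,y)\ge H(a)\},\qquad\{x:G(x,y)\le G(a)\}$$

of $[b_1,a_1]$ are disjoint. The first contains $a_1$ but not $b_1$. By connectedness, some ξ(y) lies in neither. This gives (9), and monotonicity of H gives $\xi(y)<x_0$. □

Append a mark (τ,z) to the sequence defining H, and call the resulting rate F(x,y,z). Thus F(x,y,1) = H(x,y). Let μ be its MCR, write $\rho=\rho_\tau$, and put

$$\chi(z)=F(x_0,y_0,z).$$

**Blocks.** A *block* is a network with rational gains, some input links and one output link. The input parameters are arbitrary continuous functions of time.

A *run* with tolerance δ and margin m solves (4) on all other links, with two changes. Each load has a measurable disturbance of modulus at most δ. The output also carries a measurable extra load in [0,m].

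A block *sends A to B with margin m > 0* if admission holds on the non-input links, with m to spare at the output, and there are δ, T > 0 such that the following holds. In every run on [t−T,t] whose inputs stay in A, the output at time t lies in B. The initial state of the run is arbitrary. By halving δ we may round all capacities to rationals.

The *demand* of a block is the sum of the peak rates of the sessions through its inputs.

**Composition.** Replace every session by k copies, multiply the capacities by k, and divide the gains by k. This leaves the dynamics unchanged and multiplies the margin and the demand by k. So blocks can be joined in series: scale the first until its margin covers the demand of the second.

**Pins.** Suppose that a link of type τ′ carries a given set of sessions, and let u ∈ (0,1). Add K one-link reference sessions and set its capacity to $K\rho_{\tau'}(u)$. For large K, its drift points uniformly towards u outside any prescribed neighbourhood of u. We say that the link is *pinned* at u.

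Pins realise the fixed marks of H and F, and any arguments that we wish to fix in (0,1). After a bounded time, the resulting error in the rates is as small as we please.

**Signals.** For p < q, the *signal* ⟨p,q⟩ consists of the low set [0,p] and the high set [q,1]. A block *copies* one signal to another if it sends low to low and high to high. It *inverts* if it exchanges them. A signal on a link of type τ is *visible* if χ(p) < χ(q).

**Lemma B.2:** *There is w ∈ (0,1) such that ⟨w,1⟩ is visible, and every visible signal can be both inverted and copied to ⟨w,1⟩. There is also a two-input block for ⟨w,1⟩ whose output is low if both inputs are high, and high if either input is low.*

*Proof:* Consider an output link with parameter y and load Λ(u,y), where u is the input. If

$$\Lambda(q,p')>\Lambda(p,q'),\tag{10}$$

then a capacity strictly between these numbers inverts ⟨p,q⟩ to ⟨p′,q′⟩. Indeed, the drift is uniformly negative for u ≥ q and y ≥ p′, and uniformly positive for u ≤ p and y ≤ q′. Small pin errors, disturbances and margins do not change this. We use four such stages.

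(a) A session $F(x_0,\cdot,u)$ inverts a visible signal to $\langle y_0,y\rangle$, for y slightly above $y_0$.

(b) By (9), a G-session inverts $\langle y_0,y\rangle$ to $\langle\xi(y),x_0\rangle$.

(c) By (9), an H-session inverts $\langle\xi(y),x_0\rangle$ to $\langle y_0,y\rangle$.

(d) We have $\chi(0)=\mu\le F(\xi(y_1),y_0,1)<\chi(1)$. Choose w with $F(\xi(y_1),y_0,1)<\chi(w)<\chi(1)$. A session $F(u,y_0,\cdot)$ inverts $\langle\xi(y_1),x_0\rangle$ to ⟨w,1⟩.

The inequalities (9) are strict. So (b) and (c), with ξ(y) held fixed, copy $\langle y_0,y'\rangle$ to $\langle y_0,y''\rangle$ for all y′, y″ near y. Since $(y_0,y_1]$ is connected, a finite chain of such pairs copies any $\langle y_0,y\rangle$ to $\langle y_0,y_1\rangle$.

Now join (a), this chain, (b) and (d). The result inverts the given visible signal to ⟨w,1⟩. Doing this twice copies it.

For two inputs, use two sessions in stage (a), one for each input. The argument for (10) applies because $2\chi(1)>F(x_0,y,1)+F(x_0,y,w)$ for y near $y_0$. □

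These blocks cannot yet be joined in a cycle, because their demand may exceed their margin. The next lemma removes this obstacle.

**Lemma B.3 (amplifier):** *There is a constant $B_0$ such that, for every m, some block with demand at most $B_0$ and margin m copies ⟨w,1⟩ to itself.*

*Proof:* By Lemma B.2, it suffices to invert ⟨w,1⟩ to a fixed visible signal, with bounded demand and arbitrarily large margin.

*Step 1: constants.* Let $z_0>0$ be the least z with χ(z) = χ(1). Put

$$F_0=F(\cdot,\cdot,z_0),\qquad S=F_0+G,\qquad c=S(x_0,y_0).$$

For $y\in[y_0,y_1]$ we have $S(0,y)=\mu<c\le S(x_0,y)$. So S(x,y) = c has a solution x.

If $y>y_0$, every such solution has $F_0(x,y)<\chi(1)$. For x ≤ ξ(y), this follows from the first inequality in (9). For x ≥ ξ(y), it follows from the second inequality and S = c.

Define

$$h(y,u)=\chi(1)-F(x_0,y,u)+K\big(\rho(y_0)-\rho(y)\big),$$

with the positive integer K so large that $h(y_1,0)<0$. This function is strictly decreasing in y and nonincreasing in u. We have $h(y_0,1)=0$, and h(·,w) has a zero $y_*\in(y_0,y_1)$.

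Put $J=\{y_0\}$ if the input is high, and $J=[y_*,y_1]$ if it is low. In both cases h is positive to the left of J and negative to its right.

By compactness there is γ > 0 such that

$$S(x,y)=c,\ \ y\in[y_*,y_1]\quad\Longrightarrow\quad F_0(x,y)\le\chi(1)-4\gamma.\tag{11}$$

Let ε = γ/5. Choose $0<\zeta<\min(y_0,1-y_1)$ so that S, and hence $F_0$, changes by at most ε when y changes by at most 3ζ. Let $h_0>0$ bound |h| from below at distance at least ζ from J, in both input cases. Finally choose

$$0<\varepsilon'<\min\big(\varepsilon,\ c-\mu,\ \rho(y_0+\zeta)-\rho(y_0)\big).$$

*Step 2: the block.* There are three links X, Y, Z, with parameters x, y, z, and Z is the output. There are N sessions F(x,y,z), sharing their pins, and N sessions G(x,y).

Link Y also carries K one-link reference sessions and one session $F(x_0,y,u)$. This is the only session through the input, so the demand is bounded. Link Z also carries NK′ one-link reference sessions. The capacities and gains are as follows.

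| Link | Capacity | Gain |
|---|---|---|
| X | $Nc$ | $1/N$ |
| Y | $Nc+\chi(1)+K\rho(y_0)$ | $\lambda/N$ |
| Z | $N(\chi(1)-2\gamma+K'\rho(z^*))$ | $1/N$ |

The margin will be γN/4. Admission holds because μ ≤ χ(1) − 4γ.

Let r be the common rate of the N F-sessions. For small tolerance, the drift of z is

$$\chi(1)-2\gamma-r+K'\big(\rho(z^*)-\rho(z)\big)+e_Z,\qquad|e_Z|\le\gamma/2.\tag{12}$$

By the definition of $z_0$, there are points $z^*\in(0,z_0)$, arbitrarily close to $z_0$, at which χ is not locally constant. Take such a point close enough to $z_0$, and take K′ large, both independently of N. Then (12) keeps z close to $z_0$ after a bounded time. With accurate pins this gives $|r-F_0(x,y)|\le\varepsilon'/2$, whatever x and y do.

From then on, for small tolerance, the drifts of x and y are respectively

$$\Delta=c-S(x,y)+e\qquad\text{and}\qquad\lambda\Big(\Delta+\frac{h(y,u)+e'}{N}\Big),$$

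where $|e|\le\varepsilon'$ and $|e'|\le h_0/2$. The same Δ appears in both, because the same 2N sessions use both links. Choose a rational λ ∈ (0,ζ] so small that y moves by at most ζ in time 1/ε.

*Step 3: the input steers y.* At x = 0 we have Δ > 0, so $\dot x\le\Delta$ always. If x = 1 and $y\ge y_0+\zeta$, then

$$S(1,y)-c\ge\rho(y)-G(x_0,y_0)\ge\rho(y_0+\zeta)-\rho(y_0)>\varepsilon',$$

so Δ < 0. Hence $\dot x=\Delta$ whenever $y\ge y_0+\zeta$.

Put D = y − λx. The heavy sessions cancel, and we obtain

$$\dot D\ge\frac{\lambda h_0}{2N}\ \text{ if }y\le\min J-\zeta,\qquad\dot D\le-\frac{\lambda h_0}{2N}\ \text{ if }y\ge\max J+\zeta.$$

Since D ≤ y ≤ D + λ, after a bounded time y stays within 2ζ of J.

*Step 4: y determines the output.* On any later window of length 1/ε, y stays within 3ζ of some $\bar y\in J$. Choose $\bar x$ with $S(\bar x,\bar y)=c$, taking $\bar x=x_0$ if the input is high.

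The drift of x is within 2ε of $c-S(x,\bar y)$. So $|S(x,\bar y)-c|\le3\varepsilon$ at the end of the window. Both $F_0$ and G are nondecreasing in x, so also $|F_0(x,\bar y)-F_0(\bar x,\bar y)|\le3\varepsilon$. Therefore

$$|r-F_0(\bar x,\bar y)|\le5\varepsilon=\gamma .$$

Thus r ≥ χ(1) − γ for a high input. By (11), r ≤ χ(1) − 3γ for a low input.

Choose $p<z^*<q$ so that $K'|\rho(z)-\rho(z^*)|\le\gamma/4$ on [p,q]. By (12), a high input gives drift at most −γ/4 for z ≥ p. A low input gives drift at least γ/4 for z ≤ q. So the block inverts ⟨w,1⟩ to ⟨p,q⟩, which is visible and independent of N. □

**Gates.** Choose rationals $w_1,\dots,w_4$ with $w<w_1<w_2<w_3<w_4<1$ and $\chi(w_2)<\chi(w_3)$. A link has *value* 1 if its parameter is at most $w_1$, and value 0 if its parameter is at least $w_4$. Otherwise its value is undefined.

Lemma B.2 gives COPY, NOT and NOR blocks that accept $\langle w_2,w_3\rangle$ and produce ⟨w,1⟩. One input of value 1 forces the NOR output to 0, whatever the other input does. The lemma also gives a *comparator*, of either polarity, for any visible signal.

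Take any finite family of these blocks. Scale each to margin $B_0$ and follow it by an amplifier. The demands are then bounded by a constant $B_1\ge1$ that does not depend on the amplifiers' margins. Give every amplifier margin $3B_1$.

The resulting *gates* can be wired in any directed graph of fan-out at most three, including graphs with cycles, and each keeps its behaviour. Trees of COPY gates provide larger fan-out.

## Appendix C: Proof of Theorem IV.2

We use a ring oscillator and two-phase latches, both standard in digital design. The work is to verify them when nothing is known about a gate with undefined inputs. We first allow arbitrary rational gains. A *run* now means a solution for the whole network with disturbances of modulus at most δ, where δ ≤ 1/2 is a tolerance valid for all the block types used.

**The clock.** Call stage (d) of Lemma B.2 a *driver*. Once its pins have settled, its output rises if the input is low, and falls while above w if the input is high. Let β ∈ (0,1] be a lower bound for the ratio of these speeds to a bound on its largest possible speed. This ratio is unchanged by scaling. By choosing the output gain proportional to a parameter θ, we make the speed at most θ always, and at least βθ in the two cases above.

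Choose $z^\circ\in(w,1)$ at which χ is not locally constant. Put

$$R=\min(z^\circ-w,\,1-z^\circ),\qquad\zeta=\beta R/24,$$

and choose an odd n ≥ 5 with 3(n−1)ζ ≥ R/2.

Arrange n drivers, with outputs $W_0,\dots,W_{n-1}$, in a ring. Connect $W_{i-1}$ to the next driver by a block that copies $\langle z^\circ-\zeta,z^\circ+\zeta\rangle$ to $\langle\xi(y_1),x_0\rangle$. This block consists of a comparator, an amplifier, and the stages of Lemma B.2 that precede (d). Its demand does not depend on its margin, so the ring can be closed with margin to spare at each $W_i$.

Let T bound the settling times of these blocks, of the drivers' pins, and of all gates. It does not depend on θ. Assume θT ≤ ζ.

For every integer j, define $u_j=(-1)^j(\eta_{W_{j\bmod n}}-z^\circ)$. Then $u_{j+n}=-u_j$. From time T after the start of any run, almost everywhere,

$$u_{j-1}\ge2\zeta\ \text{ and }\ u_j<R\quad\Longrightarrow\quad\dot u_j\ge\beta\theta.\tag{13}$$

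This holds because $u_{j-1}\ge\zeta$ throughout the preceding time T.

Let $\mathcal K_j$ be the set of states with

$$u_j\ge-3\zeta,\qquad u_{j-k}\ge\min(R/2,\,3k\zeta)\quad(1\le k\le n-1).$$

**Lemma C.1:** *A run starting in $\mathcal K_j$ reaches a state that satisfies the inequalities of $\mathcal K_{j+1}$ with ζ to spare. This takes a time between $R/(4\theta)$ and $T_*:=T+2/(\beta\theta)$. Until then, $u_{j-k}\ge2\zeta$ for $1\le k\le n-1$.*

*Proof:* Start at time 0, when $u_{j-n+1}\ge R/2$. Let t′ be the first time this variable equals 2ζ. Then

$$t'\ge R/(4\theta),\qquad t'-T\ge(R/2-3\zeta)/\theta\ge9\zeta/(\beta\theta).$$

During [0,T], each $u_i$ moves by at most ζ.

On [T,t′], apply (13) successively to i = j−n+2, …, j. Each of these $u_i$ rises at speed at least βθ whenever it is below R, and those with i < j stay at least 2ζ. The variable $u_j$ reaches 2ζ within time 6ζ/(βθ). After that, $u_{j+1}=-u_{j-n+1}$ rises at speed at least βθ. Hence $t'\le T_*$.

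At time t′ we have $u_{j+1}=-2\zeta$, and $u_i\ge\min(R,u_i(0)+8\zeta)$ for j−n+2 ≤ i ≤ j. These give the required inequalities. □

**Paths close to runs.** Call a path *good* if on every window of length $T_*$ it is within ε of some run. Here ε ≤ ζ/2 is small compared with the gaps between $0,w,w_1,\dots,w_4,1$.

Let a good path start in $\mathcal K_1$ with ζ/2 to spare. By Lemma C.1, it visits $\mathcal K_2,\mathcal K_3,\dots$ in turn, each with ζ/2 to spare. Call the passage from $\mathcal K_j$ to $\mathcal K_{j+1}$ *phase j*. Modulo 2n,

$$u_i\ge3\zeta/2\ \text{ in phases }i+1,\dots,i+n-1,\qquad u_i\le-3\zeta/2\ \text{ in phases }i+n+1,\dots,i+2n-1.$$

Attach comparators $c_0,c_2$ to $W_0,W_2$, giving 1 for $u_i\ge\zeta$ and 0 for $u_i\le-\zeta$. Put $\phi=c_0\wedge c_2$ and $\phi'=\neg c_0\wedge\neg c_2$.

**The registers.** Add a *reset* link of type τ and capacity $2B_1$, which feeds one COPY gate. Its spare capacity lies in $[B_1/2,5B_1/2]$. Give it a gain equal to a large constant times θ, and start it below w/2. It then has value 1 for an initial time of order 1/θ, and value 0 from the middle of phase 1 onwards.

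Let

$$L(\phi,D,Q)=(\phi\wedge D)\vee(\neg\phi\wedge Q)\vee(D\wedge Q).$$

Evaluated gate by gate, L is forced to D if φ = 1, and to Q if φ = 0. If D = Q, it is forced to their common value even when φ is undefined.

Wire two registers A, A′ of ν links each by the bitwise equations

$$A'=L(\phi,\Gamma(A),A'),\qquad A=\neg\,\mathrm{reset}\wedge L(\phi',A',A).$$

The right sides form an acyclic circuit with inputs $W_0$, $W_2$, reset, A and A′. Let T′ be T times its depth. There is $t_0>0$ such that every good path has the following property.

(∗) If some inputs hold fixed values throughout [t−T′,t], and these force an output gate by gate, then that output has the forced value throughout $[t,t+t_0]$.

To see this, compare the path with a nearby run at each gate in turn. The inputs of the run lie in the sets that the gate accepts, so its output lies in [0,w] or equals 1. The path therefore has the correct value. At the last gate, bounded speeds and the gaps $w_2-w_1$ and $w_4-w_3$ keep the inputs acceptable for a further time $t_0$. Repeated use of (∗) shows that a value which forces itself persists.

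Choose 1/θ to be an integer of order T′, so large that every phase, and the initial period with reset = 1, lasts at least 10T′.

Every window of length T′ within phases 1, …, n+1 forces φ′ = 0, through $c_0$ or through $c_2$. Phases 3 and 4 force φ = 1. The same statements hold n phases later with φ and φ′ exchanged.

The reset makes A = 0, and φ′ = 0 holds this value to the end of phase 1. Suppose, more generally, that A = **b** during the last T′ of phase 1.

- Since φ′ = 0, we have A = **b** until the end of phase n+1.
- Hence A′ = Γ(**b**) throughout phase 4. This persists until the end of phase n+1, because D = Q in its latch.
- In the same way, A′ holds its value until the end of phase 2n+1, and A = Γ(**b**) from phase n+4 until the end of phase 2n+1.
- A bit of A on which **b** and Γ(**b**) agree is held throughout, again because D = Q.

By induction, $A=\Gamma^i(0)$ during phase 2ni+2.

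Add a marked one-link reference session to each link of A, using one unit of its fan-out. Put $r^-=\rho(w_1)$ and $r^+=\rho(w_4)$. Every good path with the stated initial conditions now behaves as the theorem requires.

**The gains $1/n_l$.** Choose an integer M, independent of Γ, such that every $M/\kappa_l$ is an integer larger than $n_l$. Add a new link Q of type τ and capacity δ/4, taking δ rational. For each old link l, add $M/\kappa_l-n_l$ reference sessions with route (l,Q). If P sessions are added in all, add P further one-link reference sessions on Q.

Each old link now has $1/n_l=\kappa_l/M$, which only changes the unit of time. The network has size O(|Γ|), since only boundedly many gains involve θ.

The added load on any old link is at most $P\rho(\eta_Q)$. Define $q_1<q_2$ by $P\rho(q_1)=\delta/2$ and $P\rho(q_2)=\delta$. The drift of Q is uniformly negative above $q_1$. So every solution has $\eta_Q\le q_1$ after a bounded time.

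Consider a path that starts with $\eta_Q<q_1$ and is within ε′ of solutions on all windows of a sufficiently large fixed length. It always has $\eta_Q\le q_1+2\varepsilon'$. For small ε′, the nearby solutions therefore have $\eta_Q\le q_2$. On the old links they are runs, so the path is good.

Let $\eta^0$ have $\eta_Q=0$, reset parameter 0, and rational ring parameters in $\mathcal K_1$ with ζ to spare. Its other coordinates are arbitrary. If $\sum\alpha(k)^2$ is small, Doob's maximal inequality gives the hypothesis of Lemma A.1, from iteration 0 onwards, with probability at least π. The interpolated iterates then form a good path, and every phase contains an iteration. □

## Appendix D: Proof of Theorem IV.3

*Part 1.* Replace ∗ by a strict t-norm, with generator g, that changes each rate on a route of at most d links by at most ε/(8d). Use the prices $p_l=g(\rho_l(\eta_l))$, and put $D_s=\psi_s\circ g^{-1}$ and $q_s=\sum_{l\in\mathcal L_s}p_l$. The dual function of [8], [11],

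$$\Psi(p)=\sum_lC_lp_l-\sum_s\int_0^{q_s}D_s(q)\,dq,$$

has partial derivatives $C_l-\sum_{s\in\mathcal S_l}D_s(q_s)$.

Choose P with $D_s(P)\le\mu_s+\varepsilon/(8d)$ for every rule. Choose a step β over which every $D_s$ varies by at most ε/(8d). Tabulate the $D_s$ to the same accuracy at the multiples of β up to d(P+β). This table is a constant of the algorithm.

Start from p = 0. If the tabulated load of a link exceeds $C_l+\varepsilon/2$, raise $p_l$ by β. If it is below $C_l-\varepsilon/2$ and $p_l>0$, lower $p_l$ by β.

By admission, prices stay in [0,P+β]. Each move decreases Ψ by at least βε/4. Since Ψ(0) = 0 and $\Psi\ge-O(|\mathcal S|)$ on this box, the procedure stops after $O(|\mathcal S|)$ moves. The result is a (3ε/4)-root of the original protocol. Rounding the finitely many possible parameter values to nearby rationals, with 1 kept exact, gives an ε-root.

*Part 2.* In the problem Pure-Circuit, every node is the output of exactly one gate. One must assign values in {0,1,⊥} to the nodes subject to these conditions.

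- NOT negates an input in {0,1}.
- NOR outputs 1 if both inputs are 0, and outputs 0 if either input is 1.
- PURIFY has one input and two outputs. At least one output is in {0,1}, and both equal the input if the input is in {0,1}.

This problem is PPAD-complete, even when each node is an input of exactly one gate [5, Corollary 2.3].

Use the NOT and NOR gates of Appendix B. For PURIFY, choose w′ with $\chi(w_2)<\chi(w')<\chi(w_3)$, and attach copying comparators for $\langle w_2,w'\rangle$ and $\langle w',w_3\rangle$ to the input. Every input parameter is high for the first or low for the second. Both comparators copy a defined value.

The resulting network has linear size and bounded degree. Let ε > 0 be a rational tolerance valid for these finitely many gates. An ε-root is a constant run of every gate. So the values of the output links, with ⊥ for undefined, solve the instance. □
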